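\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\bf The information lost by Bayesian Federated Inference in logistic regression with Gaussian covariates and a fixed number of observations per variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian Federated Inference (BFI), every center sends its maximum a posteriori estimate and the curvature matrix of its log posterior to a server. For fixed numbers of centers and covariates, asymptotically no information is lost. We determine how much is lost if each center has a limited number of observations per covariate. The setting is logistic regression with independent standard Gaussian covariates, a slope vector of fixed positive length, and isotropic Gaussian priors. The local sample sizes and prior precisions grow in proportion to the dimension. We derive the limiting Fisher information in the shared results and show that it is strictly smaller than that in the data. If the number of centers tends to infinity, and the intercepts and the length of the slope vector are known, this limit gives the exact asymptotic minimax risk over all ways of combining the results. That risk is approached by rules of the BFI type that use polynomials in the curvature matrices. With $1/\zeta$ observations per covariate and a prior precision of the order of the dimension, the lost fraction has exact order $\zeta^2$ as $\zeta\to0$. For every fixed $\zeta$, it tends to one as the signal grows, however the proportionality constant of the prior precision is chosen. The proofs are given in the appendices.
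\end{abstract}

\section{Introduction}
Whether a medical data set is large enough for a logistic prediction model is commonly judged by its number of events or observations per variable \cite{Peduzzi}. A single center often falls short, while a group of centers together has ample data. If these data cannot be merged, each center can fit the model and share the result. The situation of interest is then one in which the number of observations per variable is limited in every center but large in total. In this paper we ask how much of the combined information reaches the server in that situation.

Jonker, Pazira and Coolen \cite{JPC1,JPC} developed Bayesian Federated Inference (BFI) for this purpose. A center communicates once, and sends its maximum a posteriori (MAP) estimate with the curvature matrix of its log posterior. In \cite{JPC} they prove asymptotic efficiency for fixed dimension and a fixed number of centers, also with center-specific parameters. For homogeneous centers they add two remarks: the number of centers may grow if it is of smaller order than the total sample size, and the approximation is accurate if the total sample size is large relative to the dimension. They leave overfitting in higher dimension for later study. Montagnani et al.\ \cite{MCJ} have since shown by simulation that sharing third derivatives helps when centers are small. It has remained unclear whether the original messages are inadequate, or only the formula that combines them.

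Much is known in fixed dimension. Meta-analysis of estimates and covariance matrices is efficient \cite{LinZeng}, and local bias corrections allow more centers \cite{GuChen}. Liu and Ihler \cite{LiuIhler} gave a lower bound for every combination of local maximum likelihood estimates in terms of statistical curvature \cite{Efron}. That loss is of second order, and further derivatives of the likelihood reduce it \cite{Amari}. There are also lower bounds for logistic regression under a limit on the number of bits \cite{Barnes}. They do not apply to a curvature matrix, which in our setting has a number of entries comparable to that of the local data set.

If the dimension is proportional to the local sample size, averaging has a first-order loss. For linear models this was quantified by Rosenblatt and Nadler \cite{RN} and by Dobriban and Sheng \cite{DS1,DS2}. These results concern averages of local estimates. They leave our question open, since in the Gaussian linear model with known variance the BFI message is sufficient and there is no loss. For logistic regression, the limiting behavior of the local estimate \cite{SC,Salehi} and of the spectrum of its Hessian \cite{AMS} is known. To our knowledge, the information in the two together has not been determined.

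In this paper we determine it, for independent standard Gaussian covariates, a nonzero signal, and isotropic priors with precision proportional to the local sample size. A positive fraction of the information is lost (Theorem \ref{th:info}). This fraction is small with many observations per variable and a weak prior, but it approaches one for strong signals (Theorem \ref{th:size}). For a growing number of centers, with known intercepts and signal strength, we obtain the exact asymptotic minimax risk over all measurable combination rules (Theorem \ref{th:minimax}). In particular, a large total sample size does not restore efficiency, whatever the server does.

The main step is to show that no function of the message predicts the local score asymptotically better than polynomials in the curvature matrix applied to three vectors. The conclusion resembles nonlinear shrinkage of covariance matrices \cite{LP}, but here it does not follow from equivariance. We derive it from an integration-by-parts identity, of Schwinger--Dyson type, along changes of the data that leave the message fixed. The preparatory steps use established methods: leave-one-out approximation \cite{ElKaroui,SC} and Kac--Rice conditioning \cite{MBB,AMS}.

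This paper is organized as follows. Section \ref{sec:frame} describes the setting. Section \ref{sec:info} gives the information in one message, and Section \ref{sec:perf} the performance of the best combination rule. A discussion follows in Section \ref{sec:disc}. Appendix I analyzes a local fit, Appendix II derives the information formula, and Appendix III derives its consequences.

\section{The BFI framework with many covariates}\label{sec:frame}
Consider a center with $m$ independent individuals. The covariate vector $x_i\in\R^{d+1}$ has first coordinate one, followed by $d$ independent standard Gaussian coordinates. Put $e_0=(1,0,\ldots,0)^t$, and let $\Pi$ be the orthogonal projection on $e_0^\perp$. For a fixed $\gamma>0$, the slope vector belongs to
\[
\Theta=\{\theta\in e_0^\perp:\ |\theta|=\gamma\}.
\]
With $b(s)=\log(1+e^s)$ and an intercept $\beta\in\R$, the outcomes satisfy
\[
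\PP(y_i=1\mid x_i)=1-\PP(y_i=0\mid x_i)=b'(\eta_i),\qquad \eta_i=\beta+x_i^t\theta .
\]
The center uses a zero-mean Gaussian prior whose inverse covariance matrix is $m\lambda$ times the identity, with $\lambda>0$. Its MAP estimate $t\in\R^{d+1}$ of intercept and slopes minimizes
\[
\cR(t)=\frac1m\sum_{i=1}^m\big\{b(x_i^tt)-y_ix_i^tt\big\}+\frac\lambda2|t|^2 .
\]
Let $X$ be the matrix with rows $x_i^t$, and write
\[
s_i=x_i^tt,\qquad r_i=y_i-b'(s_i),\qquad u_i=y_i-b'(\eta_i),\qquad w_i=b''(s_i),\qquad H=\frac1mX^tWX,
\]
with $W=\diag(w_i)$. The curvature matrix of \cite{JPC} is $m(H+\lambda)$, where a scalar stands for that multiple of the identity. The message is therefore equivalent to $(t,H)$.

We let $m,d\to\infty$ with $d/m\to\zeta\in(0,\infty)$, keeping $\beta,\gamma,\lambda$ fixed. Thus a center has $1/\zeta$ observations per variable. The average squared slope is $\gamma^2/d$, which is the order of the prior variance.

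The score for the slopes in the local data is $S=\Pi X^tu$, and the score in the message is $\E(S\mid t,H)$. The Fisher information matrix of the message is
\[
\mathbf J=\operatorname{Cov}\big\{\E(S\mid t,H)\big\}.
\]
By rotation invariance its trace is the same for all $\theta\in\Theta$. For the data themselves,
\[
\frac{\tr\operatorname{Cov}(S)}{md}\longrightarrow I:=\E\, b''(\eta),\qquad \eta\sim\mathcal N(\beta,\gamma^2).
\]

\section{Information in the local inference results}\label{sec:info}

\subsection{The limit of a local fit}
Let $Z_1,Z_2$ be independent standard Gaussian variables and put $\eta=\beta+\gamma Z_1$. Given $(Z_1,Z_2)$, let $y$ be Bernoulli with mean $b'(\eta)$. For parameters $\mu,\alpha\in\R$ and $\sigma,\rho\ge0$, define $s$ as the unique solution of
\begin{equation}\label{eq:s}
s=\mu+\alpha Z_1+\sigma Z_2+\rho\{y-b'(s)\},
\end{equation}
and put $r=y-b'(s)$, $u=y-b'(\eta)$ and $w=b''(s)$. The parameters are chosen to satisfy
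\begin{equation}\label{eq:se}
\E r=\lambda\mu,\qquad \E(rZ_1)=\lambda\alpha,\qquad \rho^2\E r^2=\zeta\sigma^2,\qquad \lambda\rho+\E\frac{\rho w}{1+\rho w}=\zeta .
\end{equation}
This is the system of \cite{SC,Salehi} with an intercept added. In Appendix I.A we verify that it has a unique solution, and that $(y,\eta,s)$ describes a typical individual in the local fit.

We use two results on random matrices. Let $G$ be an $N\times N'$ matrix of independent standard Gaussians with $N'/N\to\zeta$. Let $D$ be a nonrandom diagonal matrix whose entries have the law of $w$ as limiting empirical distribution. Silverstein and Bai \cite{SB} show that $N^{-1}\tr(G^tDG/N-z)^{-1}\to\kappa(z)$ almost surely for $\im z>0$. Here $\kappa(z)$ is the unique solution in the upper half plane of
\begin{equation}\label{eq:kappa}
z=-\frac\zeta\kappa+\E\frac{w}{1+\kappa w}.
\end{equation}
Silverstein and Choi \cite{SCh} show that $\kappa$ extends continuously to the nonzero real numbers. Since $0<w\le1/4$, the function $\kappa/\zeta$ is the Stieltjes transform of a probability measure with compact support in $[0,\infty)$. Hence
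\[
\cB=\{\xi>0:\ \im\kappa(\xi)>0\}
\]
is open and bounded. For $\im z>0$ or $z\in\cB$, and real square-integrable variables $v,v'$, define
\begin{equation}\label{eq:F}
\tau_z=\frac{\kappa(z)}{1+\kappa(z)w},\qquad
F_z(v,v')=\E(\tau_zvv')-\frac{\E(\tau_zvr)\,\E(\tau_zv'r)}{\E(\tau_zr^2)} .
\end{equation}

\subsection{The retained information}
For $c\in\R^3$, put $v_c=u-w(c_1+c_2\eta+c_3s)$, and define
\begin{equation}\label{eq:Delta}
\Delta=\frac1{\pi\zeta}\int_{\cB}\ \min_{c\in\R^3}\ \im F_\xi(v_c,v_c)\,d\xi .
\end{equation}

\begin{theorem}\label{th:info}
In the model of Section \ref{sec:frame}, for all $\beta\in\R$ and $\gamma,\lambda,\zeta>0$,
\[
\frac{\tr\mathbf J}{md}\longrightarrow J:=I-\Delta,\qquad\text{and}\qquad 0<J<I .
\]
If only the MAP estimate is shared, the corresponding limit is $I-\Delta_0$, where $\Delta_0=\min_{c_0\in\R}\E(u-c_0r)^2$.
\end{theorem}

The formula can be read as follows. The score is $\Pi X^tu$. At the true parameter value, the message determines $X^tr=m\lambda t$ and the three vectors $X^tW\mathbf 1$, $X^tW\eta$ and $X^tWs$. The integrand in (\ref{eq:Delta}) measures what remains of the score after regression on these vectors, within the eigenspaces of $H$ with eigenvalues near $\xi$. The theorem states that the other features of the $d\times d$ matrix add nothing in the limit.

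\subsection{The size of the loss}
Two ordinary least squares problems bound $\Delta$. Let
\[
\Delta_1=\min_{c_0\in\R,\ c\in\R^3}\E(v_c-c_0r)^2,
\]
and let $\widehat u$ be the linear regression of $u$ on $(1,\eta)$, conditionally on $(y,s)$.

\begin{theorem}\label{th:size}
The limits in Theorem \ref{th:info} have the following properties.
\begin{enumerate}
\item[(a)] $0<\E(u-\widehat u)^2\le\Delta\le\Delta_1\le\Delta_0<I$.
\item[(b)] Fix $\beta$ and $\gamma$, and let $\zeta\to0$ with $0<\lambda=O(\zeta)$. Then $\Delta_0\sim\zeta\,\E\{b''(\eta)^2\}/I$, and
\[
\Delta\sim\Delta_1\sim\frac{\zeta^2}{4I^2}\Big[2\,\E\{b'''(\eta)^2\}+\min_{c_1,c_2}\E\big\{b'''(\eta)-(c_1+c_2\eta)b''(\eta)\big\}^2\Big].
\]
\item[(c)] Fix $\beta$ and $\zeta$. Then $\sup_{\lambda>0}J/I\to0$ as $\gamma\to\infty$.
\end{enumerate}
\end{theorem}

Part (b) quantifies the benefit of sending a matrix: it reduces the loss from order $\zeta$ to order $\zeta^2$. Part (c) shows that no fixed number of observations per variable guarantees a fixed fraction of the information at all signal strengths.

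\section{Performance of the best combination rule}\label{sec:perf}
Now take $L$ independent centers with common slopes $\theta$, sample sizes $n_\ell$ and total sample size $n$. As in \cite{JPC}, the centers may be clustered. There is a fixed finite number of clusters. The centers in cluster $k$ follow Section \ref{sec:frame} with intercept $\beta_k$, prior constant $\lambda_k>0$ and sample size $m_k$, where $d/m_k\to\zeta_k\in(0,\infty)$. The fraction of all individuals who are in cluster $k$ tends to $\nu_k$. Write $I_k,J_k,\Delta_{1,k}$ for the corresponding values of $I,J,\Delta_1$.

\begin{theorem}\label{th:minimax}
In this setting, let $d\to\infty$ and $L\to\infty$ at arbitrary relative rates, and let $\gamma$ and the $\beta_k$ be known. Then
\[
\frac nd\,\inf_{\widehat\theta}\,\sup_{\theta\in\Theta}\E_\theta|\widehat\theta-\theta|^2\longrightarrow\frac1{\sum_k\nu_kJ_k},
\]
where the infimum is over all measurable functions of the messages $(t_\ell,H_\ell)$, $\ell=1,\ldots,L$. Over all functions of the combined data, the limit is the strictly smaller number $1/\sum_k\nu_kI_k$.
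\end{theorem}

Here $d/n\to0$ and $L/n\to0$, and a single homogeneous cluster is allowed. These two conditions therefore do not extend the efficiency result of \cite{JPC} to growing dimension, for the BFI formula or for any replacement of it.

The bound is approached by the following rules. For polynomials $f,g,h$, which depend on the cluster, put
\begin{equation}\label{eq:psi}
\psi_\ell(\vartheta)=\Pi\big\{f(H_\ell)t_\ell+g(H_\ell)\vartheta+h(H_\ell)e_0\big\}.
\end{equation}
The local term in the BFI estimating equation has this form, with $f(\xi)=\xi+\lambda$, $g(\xi)=-\xi$ and $h(\xi)=-\beta\xi$. Average $\Pi t_\ell$ over $\lceil L^{2/3}\rceil$ centers and rescale the result to length $\gamma$, giving a pilot estimate $\check\theta$. Let $P_\vartheta$ be the orthogonal projection on $\{e_0,\vartheta\}^\perp$. With sums over the remaining centers, define
\begin{equation}\label{eq:rule}
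\widehat\theta=\check\theta+P_{\check\theta}\,\frac{\sum_\ell n_\ell\psi_\ell(\check\theta)}{\sum_\ell n_\ell j_\ell},
\qquad j_\ell=\frac{\E_\theta\{\psi_\ell(\theta)^tP_\theta S_\ell\}}{d-1}.
\end{equation}
The constants $j_\ell$ do not depend on $\theta\in\Theta$, so no second communication is needed. In Appendix III.B we show that suitable polynomials bring the normalized risk arbitrarily close to the minimax limit. Polynomials of degree one already give a limit of at most $1/\sum_k\nu_k(I_k-\Delta_{1,k})$. In the regime of Theorem \ref{th:size}(b), recalibrating the coefficients of the BFI equation thus attains the leading term of the smallest possible loss.

\section{Discussion}\label{sec:disc}
We have separated two sources of error in BFI for logistic regression. The combination formula can be improved at the server, up to the limit in Theorem \ref{th:minimax}. The remaining loss arises in the centers, when the data are reduced to an estimate and a curvature matrix. Removing it requires a different message or further communication. Third derivatives, as proposed in \cite{MCJ}, fall outside our lower bound.

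The results use Gaussian covariates and isotropic priors. The constant $\lambda$ may be arbitrarily small, but a prior precision that stays bounded as $m\to\infty$ is not covered. The rule (\ref{eq:rule}) uses the intercepts and the signal strength, and we have not analyzed a version that estimates them. The lower bound also applies to a server that does not know them. All statements are asymptotic, and we have not studied their accuracy in finite samples.

\section*{Appendix I: The local fit}
Throughout the appendices, $\|\cdot\|$ is the operator norm. Since $\cR(t)\le\cR(0)$, we have $|t|^2\le2\log2/\lambda$. All moments of $\|X\|/\sqrt m$ are bounded. Write
\[
t=\mu_me_0+\alpha_m\theta/\gamma+\sigma_m\theta_\perp,\qquad \rho_m=m^{-1}\tr(H+\lambda)^{-1},
\]
where $\theta_\perp$ is a unit vector orthogonal to $e_0$ and $\theta$, and $\sigma_m\ge0$.

Almost surely $\sigma_m>0$. Indeed, if $\sigma_m=0$, then $r$ is the nonzero residual vector of the fit within the span of $e_0$ and $\theta$. That vector is independent of $XP_\theta$, so the required equation $P_\theta X^tr=0$ has probability zero.

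\subsection*{Appendix I.A: Limit distribution}
\begin{lemma}\label{lem:se}
The system (\ref{eq:se}) has a unique solution, and $\alpha,\sigma,\rho>0$. In probability, $(\mu_m,\alpha_m,\sigma_m,\rho_m)$ converges to it, and the empirical law of $(y_i,\eta_i,s_i)$ converges weakly to the law of $(y,\eta,s)$.
\end{lemma}

\begin{proof}
Mark with a minus sign the quantities computed without individuals 1 and 2, keeping the factor $1/m$. Put $\Gamma=(H^-+\lambda)^{-1}$ and $t'=t^-+\Gamma(r_1x_1+r_2x_2)/m$. Because $|r_i|\le1$ and $x_1,x_2$ are independent of the other data,
\[
\sum_{j>2}\{x_j^t(t'-t^-)\}^4=O_P(m^{-1}).
\]
Also $\nabla\cR^-(t)=(r_1x_1+r_2x_2)/m$. A Taylor expansion of $\nabla\cR^-(t')$ at $t^-$, with $b'''$ bounded, gives
\[
|\nabla\cR^-(t')-\nabla\cR^-(t)|\le\frac{C\|X\|}m\Big[\sum_{j>2}\{x_j^t(t'-t^-)\}^4\Big]^{1/2}=O_P(m^{-1}).
\]
By strong convexity, $|t-t'|=O_P(m^{-1})$. Hence $|t-t^-|$, $\max_{j>2}|w_j-w_j^-|$ and $\rho_m-\rho_m^-$ are $o_P(1)$. For $i,j\le2$ we have $x_i^t\Gamma x_j/m=\rho_m^-1_{\{i=j\}}+o_P(1)$. Using the Woodbury formula for the second equality, we find for $i\le2$
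\begin{equation}\label{eq:loo}
s_i=x_i^tt^-+\rho_m^-r_i+o_P(1),\qquad
\frac{w_ix_i^t(H+\lambda)^{-1}x_i}m=\frac{\rho_mw_i}{1+\rho_mw_i}+o_P(1).
\end{equation}

The solution of (\ref{eq:s}) is 1-Lipschitz in $\mu$. Given the other data, the triples $(y_i,\eta_i,s_i)$, $i\le2$, are therefore within $o_P(1)$ of two independent draws from (\ref{eq:s}), with parameters $(\mu_m^-,\alpha_m^-,\sigma_m^-,\rho_m^-)$. Take a bounded Lipschitz function of the triple, and subtract from its empirical mean its expectation under (\ref{eq:s}) at $(\mu_m,\alpha_m,\sigma_m,\rho_m)$. By exchangeability, this difference has second moment tending to zero.

Now multiply $X^tr=m\lambda t$ by $e_0$, $\theta/\gamma$ and $t$. Also sum the leverages in (\ref{eq:loo}), which lie in $[0,1]$ and have total $d+1-m\lambda\rho_m$. The parameters are bounded and $m^{-1}\sum_is_i^2=O_P(1)$. Thus every limit in distribution of the parameters almost surely satisfies the first, second and fourth equations of (\ref{eq:se}), as well as
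\[
\E\{r(\sigma Z_2+\rho r)\}=\lambda\sigma^2.
\]
The fourth equation forces $\rho>0$, and the last display then forces $\sigma>0$. Stein's lemma gives
\begin{equation}\label{eq:stein}
\E(rZ_2)=-\sigma\,\E\frac w{1+\rho w}=\lambda\sigma-\frac{\zeta\sigma}\rho ,
\end{equation}
and the third equation follows. In particular, a solution exists.

For uniqueness, take a second solution, marked by primes. By (\ref{eq:se}) and (\ref{eq:stein}), $\rho\|r\|_2=\sqrt\zeta\sigma$ and $\E(rZ_2)=\lambda\sigma-\sqrt\zeta\|r\|_2$. The Cauchy--Schwarz inequality for $\E(rr')$ then gives
\[
\E\{r(s-s')\}\ge\lambda\{\mu(\mu-\mu')+\alpha(\alpha-\alpha')+\sigma(\sigma-\sigma')\}.
\]
Add the same inequality with the solutions interchanged. Since $(r-r')(s-s')<0$ unless $s=s'$, the solutions coincide. This also proves convergence.

Finally, Stein's lemma in $Z_1$ and (\ref{eq:se}) give $\zeta\alpha/\rho=\gamma\E(ur)$, where
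\begin{equation}\label{eq:ur}
\E(ur)=\E\big\{b''(\eta)(r|_{y=1}-r|_{y=0})\big\}>0 .
\end{equation}
Hence $\alpha>0$.
\end{proof}

Given either value of $y$, the pair $(\eta,s)$ has a positive continuous density on $\R^2$. Varying $\eta$, then $y$, and then $s$ shows that
\begin{equation}\label{eq:indep}
u,\ r,\ w,\ w\eta,\ ws\quad\text{are linearly independent.}
\end{equation}

\subsection*{Appendix I.B: Conditional distribution of the covariates}
Let $E=(e_0,\theta/\gamma,\theta_\perp)$, and complete it to an orthogonal matrix $(E,Q)$ that depends measurably on $t$. Put $X_\parallel=XE$, $X_\perp=XQ$ and $\cF=\sigma(t,y,X_\parallel)$. The vectors $\eta,s,r,u,w$ are $\cF$-measurable.

Let $v_0=u$, and let $v_1,v_2,v_3$ be the columns of $WX_\parallel$. We use the same symbols for their limiting variables $u$, $w$, $wZ_1$ and $w(Z_2+\rho r/\sigma)$. After a linear change of $c$, we may write $v_c=v_0-\sum_{j=1}^3c_jv_j$. Define
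\[
a(v)=\frac{X_\perp^tv}m,\qquad a_j=a(v_j),\qquad A=(a_1,a_2,a_3),\qquad B=\frac{X_\perp^tWX_\perp}m .
\]
With $H_\parallel=X_\parallel^tWX_\parallel/m$ and $\bar S=S/m$,
\begin{equation}\label{eq:blocks}
(E,Q)^tH(E,Q)=\begin{pmatrix}H_\parallel&A^t\\A&B\end{pmatrix},\qquad
\bar S=\Pi E\,\frac{X_\parallel^tu}m+Qa_0 .
\end{equation}
The message is thus measurable with respect to $\cG=\sigma(\cF,A,B)$.

Since $X_\perp^tr=0$, we can write $X_\perp=OG$, where the columns of $O$ form an $\cF$-measurable orthonormal basis of $r^\perp$. We choose this basis so that $D=O^tWO$ is diagonal. Let $\QQ$ be the law under which $\cF$ keeps its distribution and $G$ is an independent $(m-1)\times(d-2)$ standard Gaussian matrix.

\begin{lemma}\label{lem:tilt}
We have $d\PP/d\QQ=\det(H+\lambda)/\E_\QQ\{\det(H+\lambda)\mid\cF\}$, and this density is bounded in $L^2(\QQ)$. Consequently, convergence in $\QQ$-probability implies convergence in $\PP$-probability, and conditional expectations given $\cG$ agree under the two laws.
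\end{lemma}

\begin{proof}
The map $\nabla\cR$ is a diffeomorphism of $\R^{d+1}$. Let $t^\varepsilon$ solve $\nabla\cR(t^\varepsilon)=\varepsilon Z$, for an independent standard Gaussian vector $Z$. Given the data, its density at $t$ is a constant times
\[
\det(H+\lambda)\exp\{-|\nabla\cR(t)|^2/(2\varepsilon^2)\},
\]
with $H$ evaluated at $t$. For fixed $t$, the likelihood of $y$ and the quantities $r$, $W$ and $E^t\nabla\cR(t)$ involve $X$ only through $X_\parallel$. Further, $Q^t\nabla\cR(t)=-X_\perp^tr/m$. With all quantities computed at $t^\varepsilon$, the density of $X_\perp$ given $(t^\varepsilon,y,X_\parallel)$ is therefore proportional to
\[
\det(H+\lambda)\exp\Big\{-\frac12\|X_\perp\|_F^2-\frac{|X_\perp^tr|^2}{2m^2\varepsilon^2}\Big\}.
\]
Let $\varepsilon\to0$ with $m,d$ fixed. Then $t^\varepsilon\to t$, and $X_\parallel$, $r$ and $X_\perp Q^t$ converge almost surely, because $\sigma_m>0$. The normalized Gaussian factor converges, with all its moments, to the law of $OG$ under $\QQ$. The determinant is a polynomial in $X_\perp$ and is at least $\lambda^{d+1}$. Testing against bounded continuous functions of $(t,y,X_\parallel,X_\perp Q^t)$ proves the formula. The density is $\cG$-measurable by (\ref{eq:blocks}).

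For fixed $W$, the gradient of $\log\det(H+\lambda)$ in $X$ is $2WX(H+\lambda)^{-1}/m$. Since $w_i\le1/4$, its squared Frobenius norm is at most
\[
m^{-1}\tr\{H(H+\lambda)^{-2}\}\le\frac{d+1}{4m\lambda}.
\]
Gaussian concentration for the numerator and Jensen's inequality for the denominator give $\E_\QQ(d\PP/d\QQ)^2\le\exp\{(d+1)/(2m\lambda)\}$.
\end{proof}

\section*{Appendix II: Derivation of the retained information}
Since $\E|\bar S|^2\to\zeta I$, the first limit in Theorem \ref{th:info} is equivalent to
\begin{equation}\label{eq:goal}
\E\big|\bar S-\E(\bar S\mid t,H)\big|^2\longrightarrow\zeta\Delta .
\end{equation}
Unless stated otherwise, in this appendix we work under $\QQ$, conditionally on $\cF$.

By Lemma \ref{lem:se}, $m^{-1}\sum_i\varphi(w_i)v_iv_i'\to\E\{\varphi(w)vv'\}$ in probability, for continuous $\varphi$ and any two vectors $v,v'$ among $r,v_0,\ldots,v_3$. Uniform integrability holds because $r,u,w,ws$ are bounded and the $\eta_i$ are Gaussian. Likewise, $H_\parallel$ and $X_\parallel^tu/m$ have nonrandom limits. By passing to almost surely convergent subsequences, we may treat all these quantities as nonrandom convergent sequences. By interlacing, the entries $D_i\in(0,1/4]$ of $D$ have the law of $w$ as limiting distribution.

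\subsection*{Appendix II.A: Spectral limits}
With the complex number $c_0=\E(\tau_zvr)/\E(\tau_zr^2)$, we have $F_z(v,v)=\E(\tau_z|v-c_0r|^2)$. Thus
\begin{equation}\label{eq:imF}
\im F_z(v,v)=\E\big(|v-c_0r|^2\im\tau_z\big),\qquad \im\tau_z=\frac{\im\kappa(z)}{|1+\kappa(z)w|^2}.
\end{equation}
By (\ref{eq:indep}), the matrix $\{\im F_z(v_j,v_k)\}_{j,k=0}^3$ is positive definite for $\im z>0$ and for $z\in\cB$. For $\xi\in\cB$, let $\Sigma(\xi)$ be this matrix divided by $\pi$.

\begin{lemma}\label{lem:mass}
For real $v\in L^2$, the functions $\E(\tau_zv^2)$ and $F_z(v,v)$ are Stieltjes transforms of absolutely continuous measures carried by $\cB$. Their masses are
\[
\frac1\pi\int_\cB\E(v^2\im\tau_\xi)\,d\xi=\zeta\E v^2,\qquad
\frac1\pi\int_\cB\im F_\xi(v,v)\,d\xi=\zeta\min_{c_0\in\R}\E(v-c_0r)^2 .
\]
\end{lemma}

\begin{proof}
Both functions are analytic with nonnegative imaginary part, and $-z\tau_z\to\zeta$ uniformly as $z\to\infty$. They are therefore Stieltjes transforms of measures with the masses on the right. They extend continuously to $\cB$, and continuously with real values to $\xi<0$, where $\kappa(\xi)>0$.

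The imaginary part of (\ref{eq:kappa}) gives
\begin{equation}\label{eq:stab}
\E(w^2|\tau_z|^2)\le\zeta,
\end{equation}
which extends to $z=\xi>0$ by Fatou's lemma. Suppose $\xi>0$ is not in $\cB$. Then $\kappa(\xi)$ is real, and it is nonzero by (\ref{eq:kappa}). If $-1/\kappa(\xi)=b''(s_0)$ for some $s_0$, the left side of (\ref{eq:stab}) is infinite, because $s$ has a positive continuous density and $b''$ is Lipschitz. Hence $-1/\kappa(\xi)\notin[0,1/4]$, and $\tau_\xi$ is bounded and of one sign. Both transforms are therefore continuous and real at $\xi$.

It remains to exclude an atom at zero. For $\xi<0$, we have $0\le F_\xi(v,v)\le\E(\tau_\xi v^2)$ and $|\xi|\tau_\xi\le\min(\zeta,|\xi|/w)$. Dominated convergence as $\xi\uparrow0$ excludes the atom. Stieltjes inversion completes the proof.
\end{proof}

Let $g_i^t$ be the rows of $G$, so that $B=m^{-1}\sum_iD_ig_ig_i^t$. For fixed $z$ with $\im z>0$, put $R=(B-z)^{-1}$. A subscript $i$ on $R$, and on the matrix $\Phi$ below, means that row $i$ is omitted. Put $\kappa_i=g_i^tR_ig_i/m$ and $\chi_i=(1+D_i\kappa_i)^{-1}$. Then
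\begin{equation}\label{eq:SM}
R=R_i-\frac{\chi_iD_i}mR_ig_ig_i^tR_i,\qquad Rg_i=\chi_iR_ig_i,\qquad |\chi_i|\le\frac{|z|}{\im z},
\end{equation}
where the bound follows from $\im(z\kappa_i)\ge0$.

Let $\Phi=m^{-1}\sum_i\phi_ig_ig_i^t$ with bounded real $\phi_i$. If $N$ is a fixed product of the matrices $R,\bar R,\Phi$, and $N_i$ is the same product without row $i$, then
\begin{equation}\label{eq:quad}
g_i^tN_ig_i/m-\tr N/m\longrightarrow0\quad\text{in every }L^q,\text{ uniformly in }i.
\end{equation}
Indeed, $g_i$ is independent of $N_i$, the rank of $N-N_i$ is bounded, and the norms of both matrices have bounded moments. In particular, $\kappa_i\to\kappa(z)$.

\begin{lemma}\label{lem:spec}
For $0\le j,k\le3$, $a_j^tRa_k\to F_z(v_j,v_k)$ in probability. If $\varphi$ is a polynomial or the indicator of an interval, then $a_j^t\varphi(B)a_k\to\int_\cB\varphi\,\Sigma_{jk}\,d\xi$ in probability.
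\end{lemma}

\begin{proof}
For vectors $v,v'$, write $\tilde v=O^tv$, $\tilde v'=O^tv'$ and $T_{il}=g_i^tRg_l/m$. Then
\[
a(v)^tRa(v')=m^{-1}\sum_{i,l}\tilde v_i\tilde v_l'T_{il}.
\]
Changing the sign of a row preserves $R$ and the law of $G$. The off-diagonal entries of $T$ for distinct pairs are therefore orthogonal in $L^2$. By (\ref{eq:SM}) their second moments are $O(1/m)$, so their total contribution vanishes.

By (\ref{eq:SM}) and (\ref{eq:quad}), the diagonal contributes $m^{-1}v^tO(D+1/\kappa)^{-1}O^tv'+o_P(1)$. With $\mathcal T=(W+1/\kappa)^{-1}$, block inversion gives
\[
O(D+1/\kappa)^{-1}O^t=\mathcal T-\frac{\mathcal Trr^t\mathcal T}{r^t\mathcal Tr}.
\]
This proves the first claim. The second follows from Lemma \ref{lem:mass} and polarization, since $\|B\|$ is bounded by a constant with probability tending to one.
\end{proof}

\subsection*{Appendix II.B: Polynomial approximation of the score}
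For $\xi\in\cB$ and $c\in\R^3$, write $\Sigma_\xi[c]=\pi^{-1}\im F_\xi(v_c,v_c)$. For a triple of polynomials $c(\xi)$, Lemma \ref{lem:spec} gives
\begin{equation}\label{eq:poly}
\Big|a_0-\sum_{j=1}^3c_j(B)a_j\Big|^2\longrightarrow\int_\cB\Sigma_\xi[c(\xi)]\,d\xi .
\end{equation}
The infimum of the right side is $\zeta\Delta$. To see this, multiply the pointwise minimizer, which is continuous on $\cB$, by continuous compactly supported cutoffs that increase to one. By convexity, the integrands are dominated by $\Sigma_{00}$. Each resulting function can then be approximated uniformly by polynomials.

By (\ref{eq:blocks}),
\[
HE=EH_\parallel+QA,\qquad HQB^kA=EA^tB^kA+QB^{k+1}A .
\]
The matrices $H_\parallel$ and $A^tB^kA$ have nonrandom limits. By induction, each column of $QB^kA$ is, up to $o_P(1)$, a fixed linear combination of the columns of $E,HE,\ldots,H^{k+1}E$. In turn, the columns of $E$ are, up to $o_P(1)$, fixed combinations of $e_0,\theta,t$.

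Since $X_\parallel^tu/m$ also converges, there is a function $\psi$ of the form (\ref{eq:psi}) for which $|\bar S-\psi(\theta)|^2$ has the limit in (\ref{eq:poly}). Lemma \ref{lem:tilt} transfers this convergence to $\PP$, under which all moments are bounded. Thus, for every $\varepsilon>0$, there are polynomials $f,g,h$ with
\begin{equation}\label{eq:upper}
\lim\E_\PP|\bar S-\psi(\theta)|^2\le\zeta(\Delta+\varepsilon).
\end{equation}
As $\psi(\theta)$ is a function of the message, this proves the upper bound in (\ref{eq:goal}).

The best constant $c$ gives polynomials $f,g,h$ of degree at most one. By Lemma \ref{lem:mass} and the normal equations for $c$, this choice satisfies
\begin{equation}\label{eq:linear}
\lim\E_\PP|\psi(\theta)|^2=\lim\E_\PP\{\psi(\theta)^t\bar S\}=\zeta(I-\Delta_1).
\end{equation}

The density in Lemma \ref{lem:tilt} is even in $G$, so $\E_\PP(a_0\mid\cF)=0$. Together with (\ref{eq:blocks}), this gives
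\[
\lim\E_\PP|\bar S-\E_\PP(\bar S\mid t)|^2=\lim\E_\PP|a_0|^2=\zeta\Delta_0,
\]
which is the assertion of Theorem \ref{th:info} about the MAP estimate alone.

\subsection*{Appendix II.C: An identity for the conditional score}
Put $K=G^tG/m$ and $\widehat a=\E(a_0\mid\cG)$. By (\ref{eq:indep}), for large $m$ the matrix $A$ almost surely has rank three.

\begin{lemma}\label{lem:ident}
Let the vector $p$ and the symmetric matrix $M$ be $\cG$-measurable, with $A^tp=0$ and $MA=0$. Then
\begin{equation}\label{eq:ident}
\tr(BM)\,p^t\widehat a-p^tBM\widehat a=m\,p^t\,\E\big\{(KB-BK)Ma_0\mid\cG\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the projection on the orthogonal complement of the columns of $A$. For a constant antisymmetric matrix $\Omega_0$, put $\Omega=P\Omega_0P$, and consider the vector field $\mathcal V(G)=G\Omega B$. Along this field, the derivative of $B$ is $B(\Omega^t+\Omega)B=0$, and the derivative of $a_j$ is $-B\Omega a_j$. Thus $A$ and $B$ are constant along it.

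The field has divergence zero. With $\Omega$ held fixed, differentiating each of the three factors $G$ in $G\Omega G^tDG/m$ contributes a multiple of $\tr(\Omega B)=0$. The dependence of $\Omega$ on $A$ contributes
\[
\sum_{j=1}^3\sum_l a_j^t\frac{\partial\Omega}{\partial a_{jl}}Be_l=-3\sum_le_l^t\Omega Be_l=0,
\]
where the $e_l$ are the coordinate vectors of $\R^{d-2}$. The first equality follows by differentiating $a_j^t\Omega=0$.

Let $\varphi(A,B)$ be smooth, with compact support in the set where $A$ has rank three. Since $D$ is positive definite, $\varphi$ has compact support as a function of $G$. Gaussian integration by parts along $\mathcal V$, with $\tr(G^t\mathcal V)=m\tr(K\Omega B)$, gives
\[
-\E(\varphi\,B\Omega a_0)=m\,\E\{\varphi\,a_0\tr(K\Omega B)\}.
\]
As $\varphi$ is arbitrary,
\[
-B\Omega\widehat a=m\,\E\{a_0\tr(K\Omega B)\mid\cG\}.
\]
This identity is linear in $\Omega_0$. It therefore holds for every $\cG$-measurable antisymmetric $\Omega$ with $\Omega A=0$. Take $\Omega=p(Me_l)^t-(Me_l)p^t$, for which $\tr(K\Omega B)=p^t(KB-BK)Me_l$. Taking coordinate $l$ and summing over $l$ gives (\ref{eq:ident}).
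\end{proof}

\subsection*{Appendix II.D: The lower bound for all functions of the message}
We apply Lemma \ref{lem:ident} in short intervals of the spectrum. Fix a finite union $\cC\subset\cB$ of closed intervals with rational endpoints. Take $z=\xi+\mathrm i\delta$ with $\xi\in\cC$ and $0<\delta\le1$. On this set, $|\kappa|$, $\im\kappa$ and $|1+\kappa w|$ are bounded above and away from zero. Define
\[
\omega=\frac{\E|1+\kappa w|^{-2}}{\E(w|1+\kappa w|^{-2})},\qquad \phi_i=1-\omega D_i,\qquad \Phi=K-\omega B,\qquad \Psi=\im R=\delta R\bar R .
\]
The number $\omega$ is uniformly bounded. Below, $m\to\infty$ first and then $\delta\to0$. Constants, and terms written as $o(\delta^{-k})$, are uniform in $\xi\in\cC$.

\begin{lemma}\label{lem:small}
For $v=v_c$ with $c$ in a bounded set,
\[
\limsup_{m\to\infty}\E|R\Phi R\,a(v)|^2=o(\delta^{-3}).
\]
\end{lemma}

\begin{proof}
Let $(R^\circ,\kappa^\circ)$ be either $(R,\kappa)$ or $(\bar R,\bar\kappa)$, and use the superscript in the same way for $\kappa_i$ and $\chi_i$. Then $m^{-1}\tr RR^\circ\to q_0$. In the first case $q_0=\kappa'(z)$, by Cauchy's formula, and in the second $q_0=\im\kappa/\delta$. For $j=1,2$, put
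\[
q_j=\E\frac{(1-\omega w)^j}{(1+\kappa w)(1+\kappa^\circ w)}.
\]
By (\ref{eq:SM}) and (\ref{eq:quad}),
\begin{align*}
\frac1m\tr(\Phi RR^\circ)&=\frac1m\sum_i\phi_i\chi_i\chi_i^\circ\,\frac{g_i^tR_iR_i^\circ g_i}m\longrightarrow q_1q_0,\\
\frac1m\tr(\Phi R\Phi R^\circ)&=\frac1m\sum_i\phi_i\chi_i\chi_i^\circ\Big(\frac{g_i^tR_i\Phi_iR_i^\circ g_i}m+\phi_i\kappa_i\kappa_i^\circ\Big)\longrightarrow q_1^2q_0+q_2\kappa\kappa^\circ .
\end{align*}
All moments are bounded, so these limits hold in every $L^q$.

For $R^\circ=\bar R$, the choice of $\omega$ gives $q_1=0$. For $R^\circ=R$, we have $q_0=o(\delta^{-1})$. This follows from Cauchy's estimate on the disc of radius $\delta/2$ about $z$, since $\kappa$ is uniformly continuous near $\cC$. In both cases the two limits are $o(\delta^{-1})$. As $\Psi=(R-\bar R)/(2\mathrm i)$, we obtain
\[
\lim\frac1m\|R\Phi R\|_F^2=\delta^{-2}\lim\frac1m\tr(\Psi\Phi\Psi\Phi)=o(\delta^{-3}).
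\]

Next, (\ref{eq:SM}) gives
\[
R\Phi Rg_i=\chi_iR_i\Phi_iR_ig_i+\chi_i^2\Big(\phi_i\kappa_i-D_i\frac{g_i^tR_i\Phi_iR_ig_i}m\Big)R_ig_i .
\]
By (\ref{eq:quad}), $\chi_i$ may be replaced by the uniformly bounded number $(1+D_i\kappa)^{-1}$. In the limit, the bracket is $o(\delta^{-1})$ and $|R_ig_i|^2/m$ is $O(\delta^{-1})$. The first term is controlled by (\ref{eq:quad}) and the Frobenius norm above. Hence
\[
\limsup_m\max_i\,m^{-1}\E|R\Phi Rg_i|^2=o(\delta^{-3}).
\]
Finally, $R$ and $\Phi$ do not change with the signs of the rows, so
\[
\E|R\Phi Ra(v)|^2=m^{-2}\sum_i\tilde v_i^2\,\E|R\Phi Rg_i|^2.
\]
Since $|\tilde v|^2=O(m)$, the lemma follows.
\end{proof}

Choose $\delta$ so that $\cC$ can be partitioned into intervals $U$ of length $2\delta$. Let $P_U$ be the orthogonal projection on the vectors in the range of $1_U(B)$ that are orthogonal to $a_1,a_2,a_3$. These projections are $\cG$-measurable and mutually orthogonal. By Lemma \ref{lem:spec},
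\begin{equation}\label{eq:a0}
\sum_U|P_Ua_0|^2=\sum_U\min_c|1_U(B)(a_0-Ac)|^2\longrightarrow\sum_U\min_c\int_U\Sigma_\xi[c]\,d\xi\ \ge\ \int_\cC\min_c\Sigma_\xi[c]\,d\xi .
\end{equation}
We show that $\widehat a$ has almost no component in these subspaces.

Fix $U$, and let the real part of $z$ be its midpoint. In Lemma \ref{lem:ident} take
\[
p=P_U\widehat a,\qquad M=\Psi-\Psi A(A^t\Psi A)^{-1}A^t\Psi .
\]
We have $0\preceq M\preceq\Psi$, and $\Psi-M$ has rank three. Therefore $m^{-1}\tr(BM)\to\im\{z\kappa(z)\}$, which is bounded away from zero for small $\delta$. Also $m^{-1}|BM\widehat a|=o_P(1)$.

By Lemma \ref{lem:spec}, $(A^t\Psi A)^{-1}A^t\Psi a_0$ converges to the minimizer $c^*$ of $\im F_z(v_c,v_c)$. This minimizer is uniformly bounded, by continuity and positive definiteness up to $\cC$. With $a^*=a(v_{c^*})$, it follows that $Ma_0-\Psi a^*\to0$ in probability. The convergence also holds in $L^2$, since $\|M\|$ and $\|\Psi\|$ are at most $1/\delta$.

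Since $KB-BK=\Phi(B-z)-(B-z)\Phi$ and $\Phi a^*$ is real,
\[
(KB-BK)\Psi a^*=-\im\big\{(B-z)^2R\Phi Ra^*\big\}.
\]
Moreover, $\|1_U(B)(B-z)^2\|\le2\delta^2$ and $p^t\widehat a=|p|^2$. Equation (\ref{eq:ident}) therefore yields
\[
|P_U\widehat a|\le C\delta^2\,\E\big(|R\Phi Ra^*|\ \big|\ \cG\big)+o_P(1).
\]
There are $O(1/\delta)$ intervals. By Lemma \ref{lem:small}, $\sum_U|P_U\widehat a|^2$ is bounded, up to $o_P(1)$, by a variable whose mean has limit superior
\[
O(\delta^{-1})\,\delta^4\,o(\delta^{-3})=o(1)\qquad(\delta\to0).
\]

Now use
\[
|a_0-\widehat a|\ge\Big(\sum_U|P_Ua_0|^2\Big)^{1/2}-\Big(\sum_U|P_U\widehat a|^2\Big)^{1/2}.
\]
Apply (\ref{eq:a0}) and Markov's inequality, let $\delta\to0$, and let $\cC$ increase to $\cB$. For every $\varepsilon>0$, this gives
\[
\QQ(|a_0-\widehat a|^2<\zeta\Delta-\varepsilon)\to0.
\]
By Lemma \ref{lem:tilt}, the same holds under $\PP$, with the same $\widehat a$. Since the message is $\cG$-measurable,
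\[
\liminf\E_\PP|\bar S-\E_\PP(\bar S\mid t,H)|^2\ \ge\ \liminf\E_\PP|a_0-\widehat a|^2\ \ge\ \zeta\Delta .
\]
This proves (\ref{eq:goal}). The remaining assertion of Theorem \ref{th:info}, that $0<J<I$, follows from Theorem \ref{th:size}(a), which is proved next.

\section*{Appendix III: Size of the loss and minimax risk}

\subsection*{Appendix III.A: Proof of Theorem \ref{th:size}}
\paragraph{Part (a).}
Taking $c$ constant in (\ref{eq:Delta}) and using Lemma \ref{lem:mass} gives $\Delta\le\Delta_1\le\Delta_0$. Since $\E u^2=I$, (\ref{eq:ur}) gives $\Delta_0<I$.

The variables $r,w,\tau_\xi$ are functions of $(y,s)$. Conditioning on $(y,s)$ in (\ref{eq:imF}) therefore gives
\[
\im F_\xi(v_c,v_c)\ge\E\{(u-\widehat u)^2\im\tau_\xi\}.
\]
By Lemma \ref{lem:mass}, $\Delta\ge\E(u-\widehat u)^2$. This is positive, because $\eta$ has a positive density given $(y,s)$ and $b'$ is not affine.

\paragraph{Part (b).}
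We first expand the solution of (\ref{eq:se}); the same device is used for maximum likelihood in \cite{CM}. Write $\zeta=\varepsilon^2$, $\sigma=\varepsilon\bar\sigma$ and $\rho=\varepsilon^2\bar\rho$. Divide the last two equations by $\varepsilon^4$ and $\varepsilon^2$. The resulting system is smooth, and even in $\varepsilon$. At $\varepsilon=\lambda=0$ it has the solution
\[
(\mu,\alpha,\bar\sigma,\bar\rho)=(\beta,\gamma,I^{-1/2},I^{-1}).
\]
The Jacobian there is block triangular, with invertible diagonal blocks $-\E\{b''(\eta)(1,Z_1)^t(1,Z_1)\}$, $-2\bar\sigma$ and $I$. The implicit function theorem and uniqueness give $(\mu,\alpha)=(\beta,\gamma)+O(\zeta)$. Hence $(s-\eta)/\sqrt\zeta\to Z_2/\sqrt I$ in every $L^q$.

By Taylor's formula, in $L^2$,
\[
\frac{u-r}{\sqrt\zeta}\to\frac{b''(\eta)Z_2}{\sqrt I},\qquad
\frac{u-r-w(s-\eta)}\zeta\to-\frac{b'''(\eta)Z_2^2}{2I}.
\]
The variable $u$ is orthogonal to all functions of $(Z_1,Z_2)$, so the first limit gives the expansion of $\Delta_0$. For $\Delta_1$, use the regressors $r$, $w$, $w\eta$ and $w(s-\eta)/\sqrt\zeta$. They converge to the linearly independent variables $u$, $b''(\eta)$, $\eta b''(\eta)$ and $Z_2b''(\eta)/\sqrt I$. In the decomposition
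\[
b'''(\eta)Z_2^2=b'''(\eta)(Z_2^2-1)+b'''(\eta),
\]
the first term is orthogonal to all four and to the second term. The second term is orthogonal to the first and last regressors. This gives the expansion of $\Delta_1$.

By (\ref{eq:stab}) and $|\tau_\xi|\ge|\kappa|/(1+|\kappa|/4)$, we have $\sup_\cB|\kappa|\to0$. Thus $\im\tau_\xi/\E\im\tau_\xi\to1$ uniformly in $w$ and $\xi$. Equation (\ref{eq:imF}) now gives $\im F_\xi(v_c,v_c)\ge(1-o(1))\Delta_1\E\im\tau_\xi$. By Lemma \ref{lem:mass}, $\Delta\ge(1-o(1))\Delta_1$.

\paragraph{Part (c).}
Put $\varrho=\alpha/(\alpha^2+\sigma^2)^{1/2}$. We first show that
\begin{equation}\label{eq:count}
1-\varrho^2\ge4^{-1/\zeta}\qquad\text{for all }\gamma,\lambda>0.
\end{equation}
Draw $\theta$ uniformly from $\Theta$, independently of $X$. Given $X$, the estimate $t$ has at most $2^m$ possible values. For $0<\varrho'<\varrho$, the spherical cap with cosine $\varrho'$ has probability at most $(1-\varrho'^2)^{(d-1)/2}$. By Lemma \ref{lem:se}, $\theta$ lies in this cap around the direction of $\Pi t$ with probability tending to one. Hence $2^m(1-\varrho'^2)^{(d-1)/2}\ge1-o(1)$, which proves (\ref{eq:count}).

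Let $V=\varrho Z_1+(1-\varrho^2)^{1/2}Z_2$. The pairs $(y,s)$ and $(y,V)$ determine each other. Thus $\widehat u$ is the regression of $u$ on $y$, $1-y$, $yZ_1$ and $(1-y)Z_1$, conditionally on $V$. By part (a), $J\le\E\widehat u^2$.

Fix $T>1$ and let $\gamma\ge|\beta|$. For $|V|\le T$, by (\ref{eq:count}), the conditional density of $Z_1$ is bounded above on $\R$ and below on $[-2,2]$, with bounds that depend only on $T$ and $\zeta$. The probability of $y=1$ is at least $1/2$ for $Z_1\in[1,2]$, and that of $y=0$ is at least $1/2$ for $Z_1\in[-2,-1]$. The conditional Gram matrix of the four regressors is therefore uniformly positive definite.

Since $\E(|u|\mid Z_1,Z_2)=2b''(\eta)$, their conditional inner products with $u$ are bounded by
\[
2\,\E\{b''(\eta)(1+|Z_1|)\mid V\}=O(1/\gamma).
\]
Consequently $\E(\widehat u^2;|V|\le T)=O(\gamma^{-2})$, uniformly in $\lambda$. On the complement, separate the cases $|Z_1|>1$ and $|Z_1|\le1$:
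\[
\E(\widehat u^2;|V|>T)\le\E\{b''(\eta);|V|>T\}\le e^{|\beta|-\gamma}+I\,\PP(|Z_2|>T-1).
\]
As $\gamma I\to(2\pi)^{-1/2}$, letting $\gamma\to\infty$ and then $T\to\infty$ proves (c). \qed

\subsection*{Appendix III.B: Proof of Theorem \ref{th:minimax}}
\paragraph{Lower bound.}
We use the van Trees argument \cite{GL} on the sphere. Projection on the convex hull of $\Theta$ does not increase the loss, so assume that $\widehat\theta$ takes values there. Let $\theta$ be uniform on $\Theta$, and put $c=\E(\theta^t\widehat\theta)/\gamma^2$. The divergence theorem on $\Theta$, applied to $\theta\mapsto\E_\theta\widehat\theta$, gives
\[
(d-1)c=\E\Big\{\widehat\theta^tP_\theta\sum_\ell S_\ell\Big\}=\E\Big\{\widehat\theta^tP_\theta\sum_\ell\E_\theta(S_\ell\mid t_\ell,H_\ell)\Big\}.
\]
Given $\theta$, the terms of the last sum are independent and have mean zero. With $T=\sum_\ell\tr\mathbf J_\ell$, the Cauchy--Schwarz inequality gives $\E|P_\theta\widehat\theta|^2\ge c^2(d-1)^2/T$. Adding the error along $\theta$,
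\[
\E|\widehat\theta-\theta|^2\ge(1-c)^2\gamma^2+\frac{c^2(d-1)^2}T\ge\Big\{\frac1{\gamma^2}+\frac T{(d-1)^2}\Big\}^{-1}.
\]
By Theorem \ref{th:info}, $T\sim nd\sum_k\nu_kJ_k$. Since $n/d$ has order $L\to\infty$, the lower bound follows. For the combined data, the same argument applies with the scores $S_\ell$ themselves.

\paragraph{Upper bound.}
In each cluster, choose polynomials that satisfy (\ref{eq:upper}). By (\ref{eq:goal}) and orthogonality,
\[
\limsup\E|\psi_\ell(\theta)-\E(\bar S_\ell\mid t_\ell,H_\ell)|^2\le\zeta_k\varepsilon
\]
for a center in cluster $k$. Also $\E(\theta^t\bar S_\ell)^2=O(1/d)$. Hence
\begin{equation}\label{eq:j}
j_\ell=J_k+O(\sqrt\varepsilon)+o(1),\qquad \frac{n_\ell}d\,\E|\psi_\ell(\theta)|^2=J_k+O(\sqrt\varepsilon)+o(1).
\end{equation}

By rotation invariance, for $\theta,\vartheta\in\Theta$,
\[
\E_\theta\psi_\ell(\vartheta)=c_1\theta+c_2\vartheta+c_3(\theta^t\vartheta)\theta,
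\]
with bounded constants that do not depend on $\theta$ or $\vartheta$. Differentiating in $\theta$ along the sphere, at $\vartheta=\theta$, gives $j_\ell=c_1+c_3\gamma^2$. Since $\theta^t\vartheta=\gamma^2-|\theta-\vartheta|^2/2$,
\[
P_\vartheta\E_\theta\psi_\ell(\vartheta)=j_\ell P_\vartheta\theta+O(|\theta-\vartheta|^2),\qquad
\vartheta+P_\vartheta\theta=\theta+O(|\theta-\vartheta|^2).
\]
Given the pilot estimate, the bias of (\ref{eq:rule}) is therefore $O(|\check\theta-\theta|^2)$.

The vectors $\Pi t_\ell$ are independent and bounded. Their means are multiples of $\theta$, with coefficients that have positive limits by Lemma \ref{lem:se}. Thus $\E|\check\theta-\theta|^4=O(L^{-4/3})=o(d/n)$, and the squared bias is negligible. The conditional variance is at most
\[
\frac{\sum_\ell n_\ell^2\,\E\{|\psi_\ell(\check\theta)|^2\mid\check\theta\}}{(\sum_\ell n_\ell j_\ell)^2}.
\]
We have $\E|\psi_\ell(\vartheta)-\psi_\ell(\theta)|^2\le C|\vartheta-\theta|^2$, and the pilot centers hold $o(n)$ individuals. By (\ref{eq:j}),
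\[
\limsup\frac nd\sup_{\theta\in\Theta}\E_\theta|\widehat\theta-\theta|^2\le\frac1{\sum_k\nu_kJ_k}+O(\sqrt\varepsilon).
\]
Letting $\varepsilon\to0$ gives the first limit of the theorem. Using (\ref{eq:linear}) in place of (\ref{eq:upper}) gives the statement in Section \ref{sec:perf} about polynomials of degree one.

For the combined data, use (\ref{eq:rule}) with $\psi_\ell(\vartheta)=\Pi X_\ell^t\{y_\ell-b'(\beta_k+X_\ell\vartheta)\}/n_\ell$. Stein's lemma gives $\E_\theta\psi_\ell(\vartheta)=I_k(\theta-\vartheta)$ on $\Theta$, and (\ref{eq:j}) holds with $I_k$ in place of $J_k$ and $\varepsilon=0$. The same calculation gives the second limit. \qed

\end{document}
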